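\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\ZD}{Z_{\mathrm{D}}}
\newcommand{\ZR}{Z_{\mathrm{R}}}
\newcommand{\ZA}{Z_{\mathrm{AR}}}
\newcommand{\Rmax}{\overline{R}_{\max}}
\newcommand{\Rmin}{\overline{R}_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Randomized Minmax Regret with Few Solutions and Few Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the randomized minmax regret model, an optimizing player commits to a distribution over the solutions of a combinatorial problem, and an adversary chooses costs to maximize the expected regret. Optimal strategies may mix about as many solutions, or cost scenarios, as there are items. We determine how much each side loses when it may mix only $K$ of them. Under interval uncertainty, an optimal distribution over $\mu$ solutions can be reduced to $K$ solutions at the loss of a factor $2-(K-1)/(\mu-1)$. This factor is exact, even for selection, spanning trees, and shortest paths. With $n$ items, mixing $o(n)$ solutions is therefore no better in the worst case than using the midpoint solution alone. The adversary needs much less. For matroids, totally unimodular systems, paths, and cuts, $K$ scenarios secure a fraction $1-1/K$ of the value of the game, which is again exact. For arbitrary 0-1 problems, the number of scenarios needed to come within a factor $1+\eps$ is $(1+o(1))\ln n/L(\eps)$, where $L(\eps)$ is the least relative entropy between two coins whose biases differ by $\eps$. We also give the exact losses for discrete scenario uncertainty.
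\end{abstract}

\section{Introduction}
Decisions about routes, networks, and assignments often have to be made while each cost is known only to lie in an interval, or while the cost vector is known only to belong to a short list. The minmax regret criterion evaluates a decision by the largest amount by which its cost can exceed the optimum in hindsight. Finding the best deterministic solution under this criterion is NP-hard for most classical problems \cite{aissi09}.

Mastin, Jaillet, and Chin \cite{mjc} allowed the optimizing player to choose a distribution over solutions, which the adversary sees before choosing costs. They proved that this game can be solved in polynomial time whenever the underlying problem can. They also proved that randomization lowers the regret by a factor of at most $2$ for intervals, and at most $k$ for $k$ scenarios.

The size of a mixed strategy matters on both sides of the game. Every solution that the player might draw is a plan that has to be prepared. The adversary's strategy certifies a lower bound on the regret, and checking the certificate takes one optimization per scenario. For $n$ items with interval costs, only the extremes are understood. One solution, or two scenarios, come within a factor $2$ of the value of the game, and $n+1$ of either attain it. In this paper we ask what happens in between. Does a choice among ten solutions already capture most of the benefit of randomization? Are ten scenarios enough for a nearly optimal certificate?

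For the optimizing player the answer is negative, and the tradeoff is a straight line. If an optimal strategy uses $\mu$ solutions, then some $K$ of them come within a factor
\[
2-\frac{K-1}{\mu-1}
\]
of the optimum. No smaller factor holds, even for selection, spanning trees, or shortest paths, and even if solutions outside the optimal strategy may be used. The observation behind the upper bound is that the expected regret between two independent draws from a strategy is at most the maximum expected regret of that strategy. The loss from discarding solutions is a cut in this pairwise regret, and a random cut has the right size.

For the adversary the answer depends on the problem. For matroids, totally unimodular systems, paths, and cuts, $K$ scenarios secure a fraction $1-1/K$ of the value, however large the instance is, and no larger fraction is guaranteed. For general 0-1 problems, $o(\log n)$ scenarios are no better in the worst case than two, and we find the number needed for each factor between $1$ and $2$, including its leading constant. The two sides of the game thus differ exponentially in the support that they need. The upper bounds under interval uncertainty come with polynomial time algorithms, randomized in the last case.

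We discuss earlier work next and fix notation in Section~\ref{sec:def}. Section~\ref{sec:disc} treats discrete scenario uncertainty, where the answers are elementary. Section~\ref{sec:int} treats interval uncertainty, first for the optimizing player and then for the adversary in the classical problems. Section~\ref{sec:gen} considers the adversary for general solution sets, and Section~\ref{sec:con} concludes.

\subsection{Related Work}
Kasperski and Zieli\'nski \cite{kz06} showed that an optimal solution for the midpoint costs is a $2$-approximation for deterministic minmax regret under interval uncertainty. They recently proved inapproximability results for the assignment and spanning tree versions \cite{kz26}. Mastin et al.~\cite{mjc} strengthened the midpoint guarantee by comparing with the randomized optimum, and their proof uses an adversary with two scenarios. Chassein and Goerigk \cite{cg15} computed lower bounds from pairs of opposite extreme scenarios. Gilbert and Spanjaard \cite{gs17} used the full value of the game as a lower bound, and computed it with a double oracle method that enlarges both supports one element at a time. To our knowledge, no guarantee depending on the support size has been given for this game.

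The closest results concern the minmax cost objective. Buchheim and Kurtz \cite{bk17} showed that, under convex uncertainty, preparing $K$ solutions and later using the best one is equivalent to mixing $K$ solutions. Kurtz \cite{kurtz} analyzed the rule that keeps the $K$ most likely solutions of an optimal mixture. His additive bound is proportional to $(n-K)/(K+1)$ and to the spread of solution costs, and his multiplicative bounds also depend on the cost range. We use the same rule in Section~\ref{sec:disc}. For intervals we instead average over all subsets of size $K$. That calculation is the one by which Midzuno's sampling scheme \cite{midzuno} makes a ratio estimator unbiased.

For general zero-sum games, Alth\"ofer \cite{althofer} and Lipton and Young \cite{ly94} showed by sampling that support $O(\eps^{-2}\log N)$ suffices against $N$ pure strategies, with an additive error of $\eps$ times the payoff range. In the regret game $\log N$ can be of order $n$, and the payoff range can be arbitrarily large compared with the value. Their theorem therefore gives neither a logarithmic support nor a relative guarantee here. Logarithmic lower bounds for matrix games appear in \cite{althofer,fns07,ky15}, and the random set system in Section~\ref{sec:gen} is of the kind used in that literature. In metric voting, Jia and Peng \cite{jp26} obtain nearly lossless lotteries of bounded size. Our lower bounds show that this is impossible for the optimizing player in the regret game.

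\section{Definitions}\label{sec:def}
Let $E$ be a set of $n$ items and let $\X\subseteq\{0,1\}^n$ be the nonempty set of feasible solutions, with convex hull $\ch(\X)$. We identify a solution with the set of items that it contains. For a cost vector $c$, the \emph{nominal problem} and the \emph{regret} of $x\in\X$ are
\[
F^*(c):=\min_{x\in\X}c\cdot x,\qquad R(x,c):=c\cdot x-F^*(c)\ge0 .
\]
We call the nominal problem polynomial solvable if it can be solved in polynomial time for every rational cost vector. Costs belong to an uncertainty set $\mathcal{C}$, whose elements we call \emph{scenarios}.

A strategy of the optimizing player is a distribution $y$ on $\X$. Its \emph{marginal vector} is $p=\sum_x y_x x$, and its maximum expected regret is
\[
\Rmax(y):=\max_{c\in\mathcal{C}}\sum_x y_xR(x,c)=\max_{c\in\mathcal{C}}\bigl(c\cdot p-F^*(c)\bigr).
\]
A strategy of the adversary is a distribution $w$ on $\mathcal{C}$ with finite support. Its minimum expected regret is
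\begin{equation}\label{eq:jensen}
\Rmin(w):=\min_{x\in\X}\sum_c w_cR(x,c)=F^*\Bigl(\sum_c w_c\,c\Bigr)-\sum_c w_cF^*(c).
\end{equation}
Let $\ZR$ be the minimum of $\Rmax(y)$, and let $\ZD$ be the minimum over deterministic strategies. We use two facts from \cite{mjc}, both valid for discrete scenario and interval uncertainty. The maximum of $\Rmin(w)$ equals $\ZR$. If the nominal problem is polynomial solvable, then optimal strategies for both sides can be computed in polynomial time.

The quantities studied in this paper are
\[
\ZR(K):=\min_{|\mathrm{supp}(y)|\le K}\Rmax(y),\qquad
\ZA(K):=\max_{|\mathrm{supp}(w)|\le K}\Rmin(w).
\]
The probabilities on the support are unrestricted. These quantities satisfy
\[
0=\ZA(1)\le\ZA(2)\le\dots\le\ZR\le\dots\le\ZR(2)\le\ZR(1)=\ZD .
\]
Since $\Rmax(y)$ depends only on $p$, Carath\'eodory's theorem gives $\ZR(n+1)=\ZR$. A given strategy can be reduced to support $n+1$ by Gaussian elimination.

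\section{Discrete Scenario Uncertainty}\label{sec:disc}
Suppose that $\mathcal{C}$ consists of $k\ge2$ scenarios. This short section serves as a point of comparison for the interval case.

\subsection{Optimizing Player}
The player minimizes $z$ subject to $k$ inequalities $\sum_x y_xR(x,c)\le z$, the equation $\sum_xy_x=1$, and $y\ge0$. At a vertex of this program at least $|\X|+1$ constraints are tight, so at most $k$ of the $y_x$ are positive.

\begin{thm}\label{thm:disc}
For discrete scenario uncertainty and $1\le K\le k$, we have $\ZR(K)\le (k/K)\,\ZR$.
\end{thm}
\begin{proof}
Take an optimal strategy with support at most $k$, and condition on its $K$ most likely solutions. They have total probability at least $K/k$. Regrets are nonnegative, so the expected regret in each scenario grows by a factor of at most $k/K$.
\end{proof}

The integrality gap example of \cite{mjc} is tight for every $K$. One of $k$ items must be chosen, and scenario $i$ gives cost $1$ to item $i$ and cost $0$ to the others. The maximum expected regret of a strategy is its largest probability, so $\ZR=1/k$ and $\ZR(K)=1/K$.

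\subsection{Adversary}
In the same example, any $K<k$ scenarios leave an item whose cost is always zero. Hence $\ZA(K)=0$, and the adversary has no guarantee unless all $k$ scenarios are available.

\section{Interval Uncertainty}\label{sec:int}
From now on $\mathcal{C}=\prod_{e}[c_e^-,c_e^+]$. Let $d_e:=c_e^+-c_e^-$, and for vectors $a,b$ write
\[
d(a):=\sum_e d_ea_e,\qquad \ip{a}{b}:=\sum_e d_ea_eb_e,\qquad \|a\|^2:=\ip{a}{a}.
\]
For $p,q\in\ch(\X)$, define the \emph{pairwise regret}
\[
\rho(p,q):=c^+\cdot p-c^-\cdot q-\ip{p}{q}.
\]
It is affine in each argument. For two solutions it reads $\rho(x,t)=\sum_{e\in x\setminus t}c_e^+-\sum_{e\in t\setminus x}c_e^-$, so $\rho(x,x)=0$.

For $t\in\X$, let $c^t$ be the scenario with lower costs on $t$ and upper costs elsewhere. Maximizing one coordinate at a time gives the following identities, as in \cite{mjc}:
\begin{equation}\label{eq:rho}
\rho(p,t)=c^t\cdot(p-t)=\max_{c\in\mathcal{C}}c\cdot(p-t),\qquad \Rmax(y)=\max_{t\in\X}\rho(p,t).
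\end{equation}
The adversary's choice can thus be viewed as a choice of solutions (see also \cite{gs17}), and this view preserves the support size.

\begin{lma}\label{lem:red}
If $q=\sum_j w_jt^j$ is a convex combination of solutions, then playing $c^{t^j}$ with probability $w_j$ gives minimum expected regret at least $\min_{x\in\X}\rho(x,q)$. Moreover, $\ZA(K)$ is the maximum of $\min_{x\in\X}\rho(x,q)$ over convex combinations $q$ of at most $K$ solutions.
\end{lma}
\begin{proof}
We have $R(x,c^t)\ge c^t\cdot(x-t)=\rho(x,t)$, which proves the first claim. Conversely, if $t$ is optimal for a scenario $c$, then $R(x,c)=c\cdot(x-t)\le\rho(x,t)$. Replacing each scenario of a strategy $w$ by an optimal solution for it therefore gives a point $q$ with $\min_x\rho(x,q)\ge\Rmin(w)$.
\end{proof}

We call $q\in\ch(\X)$ \emph{optimal} if $\rho(x,q)\ge\ZR$ for all $x\in\X$. The proof shows how to obtain such a point from an optimal strategy of the adversary.

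\subsection{Optimizing Player}
Let $y$ be a strategy that plays $x^1,\dots,x^\mu$ with positive probabilities $y_1,\dots,y_\mu$, and let $p$ be its marginal vector. The expected pairwise regret of two independent draws is
\begin{equation}\label{eq:gamma}
\Gamma:=\sum_{i\ne j}y_iy_j\,\rho(x^i,x^j)=\sum_j y_j\,\rho(p,x^j)\le\Rmax(y).
\end{equation}
This is where intervals are essential: the single scenario $c^{x^j}$ attains $\rho(x^i,x^j)$ for every $i$ at once.

For a nonempty set $S\subseteq\{1,\dots,\mu\}$, let $y(S):=\sum_{i\in S}y_i$. Let $y^S$ be $y$ conditioned on $S$, with marginal vector $p^S$, and define
\[
\mathrm{cut}(S):=\sum_{i\in S}\sum_{j\notin S}y_iy_j\,\rho(x^i,x^j).
\]

\begin{lma}\label{lem:cut}
For every nonempty $S$, we have $\Rmax(y^S)\le\Rmax(y)+\mathrm{cut}(S)/y(S)$.
\end{lma}
\begin{proof}
The terms with both indices in $S$ cancel in the middle expression of
\[
y(S)\,(p^S-p)=\sum_{i\in S}\sum_{j=1}^{\mu}y_iy_j(x^i-x^j)=\sum_{i\in S}\sum_{j\notin S}y_iy_j(x^i-x^j).
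\]
By \eqref{eq:rho}, every scenario $c$ therefore satisfies $c\cdot(p^S-p)\le\mathrm{cut}(S)/y(S)$. Add $c\cdot p-F^*(c)\le\Rmax(y)$ and maximize over $c$.
\end{proof}

\begin{thm}\label{thm:player}
For interval uncertainty, let $y$ have support size $\mu\ge2$, and let $1\le K\le\mu$. A set $S$ of $K$ solutions in its support with
\[
\Rmax(y^S)\le\Bigl(2-\frac{K-1}{\mu-1}\Bigr)\Rmax(y)
\]
can be found in polynomial time.
\end{thm}
\begin{proof}
Choose $S$ uniformly among the sets of size $K$. The expectation of $y(S)$ is $K/\mu$, and the expectation of $\mathrm{cut}(S)$ is $\frac{K(\mu-K)}{\mu(\mu-1)}\Gamma$. Hence
\[
H(S):=\mathrm{cut}(S)-\frac{\mu-K}{\mu-1}\,\Gamma\,y(S)
\]
has expectation zero. For any $S$ with $H(S)\le0$, Lemma~\ref{lem:cut} and \eqref{eq:gamma} give the factor $1+\frac{\mu-K}{\mu-1}=2-\frac{K-1}{\mu-1}$.

The function $H$ is a quadratic polynomial in the indicator vector of $S$. Its expectation can therefore be computed after any set of indices has been fixed in or out of $S$, and the method of conditional expectations finds a set with $H(S)\le0$.
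\end{proof}

\begin{coro}\label{cor:player}
For interval uncertainty and $1\le K\le n+1$,
\[
\ZR(K)\le\Bigl(2-\frac{K-1}{n}\Bigr)\ZR .
\]
If the nominal problem is polynomial solvable, a strategy meeting this bound can be found in polynomial time.
\end{coro}
\begin{proof}
Take an optimal strategy with $\mu\le n+1$, and apply the theorem if $\mu>K$.
\end{proof}

The case $K=1$ is the bound $\ZD\le2\ZR$ of \cite{mjc}. We now show that the whole line in Theorem~\ref{thm:player} is tight. In the instances below, an optimal strategy spreads its probability thinly over many items. If it is concentrated on a few of them, the adversary can make all the others cheap at once.

\begin{thm}\label{thm:tight}
For every $\mu\ge2$ and $\delta>0$, each of the selection, spanning tree, and acyclic shortest path problems has an instance with $O(\mu)$ items and an optimal strategy of support size $\mu$ such that $\ZR>0$ and
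\[
\ZR(K)\ge\Bigl(2-\frac{K-1}{\mu-1}-\delta\Bigr)\ZR\qquad\text{for all }1\le K<\mu .
\]
For each single value of $K$, the same holds for a polynomial solvable problem with $\mu+1$ items.
\end{thm}
\begin{proof}
Let $M\ge1$ be large. Each instance has \emph{main items} $e_1,\dots,e_\mu$ with interval $[0,1]$. It also has \emph{basic solutions} $x^1,\dots,x^\mu$, where $e_i$ is the only main item of $x^i$. Let $N(t)$ be the number of main items in $t$. We will arrange three properties.
\begin{enumerate}
\item[(a)] $\rho(x^i,t)=1-t_{e_i}+(N(t)-1)/\mu$ for all $i$ and all $t\in\X$.
\item[(b)] $\rho(x,x^i)\ge M$ for all $i$ and all nonbasic $x\in\X$.
\item[(c)] Every set of $\mu-K$ main items is the set of main items of some solution.
\end{enumerate}

These properties imply the bound. By (a), the uniform distribution on basic solutions has pairwise regret $1-1/\mu$ against every $t$. If $q$ is the average of the basic solutions, then (a) and (b) give $\rho(x,q)\ge1-1/\mu$ for all $x$. Thus $\ZR=1-1/\mu$, and the uniform distribution is optimal.

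Now take any strategy with support at most $K$, and let $\theta$ be its probability of playing a nonbasic solution. Regrets are nonnegative, so by (b) its expected regret under $c^{x^1}$ is at least $\theta M$. By (c), some $t$ with $N(t)=\mu-K$ avoids the main items of all basic solutions in the support. By (a), the expected regret under $c^t$ is at least $(1-\theta)W$, where
\[
W:=1+\frac{\mu-K-1}{\mu}=\Bigl(2-\frac{K-1}{\mu-1}\Bigr)\ZR\le2 .
\]
Hence $\ZR(K)\ge\min_\theta\max\{\theta M,(1-\theta)W\}\ge WM/(M+2)$, which suffices for large $M$. It remains to give the instances.

\emph{Selection.} Add $\mu-2$ filler items with interval $[-M,1/\mu]$, and require exactly $\mu-1$ items to be chosen. The solution $x^i$ consists of $e_i$ and all fillers. A solution $t$ omits exactly $N(t)-1$ fillers, which gives (a). A nonbasic solution omits a filler, which gives (b). Property (c) is immediate.

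\emph{Spanning tree.} In the complete bipartite graph $K_{2,\mu}$, let the edges at one of the two hubs be the main items. Let the edges at the other hub be fillers with interval $[-M,1/\mu]$. A spanning tree has $\mu+1$ edges, so it omits $N(t)-1$ fillers, and every nonempty set of main items occurs. The verification is then the same as for selection. In both instances, adding $M$ to all costs makes them nonnegative and changes no regret.

\emph{Shortest path.} Let $e_i$ be an arc $(u_i,v_i)$, and add a parallel bypass arc with interval $[1/\mu,M+1]$. For $i<\mu$, add a link $(v_i,u_{i+1})$ with interval $[0,M+1]$. Join the source to $u_i$ at fixed cost $i/\mu$, and join $v_i$ to the sink at fixed cost $1-i/\mu$. Let $x^i$ be the path of three arcs through $e_i$. A path $t$ that enters at $u_j$ and leaves at $v_l$ uses $l-j+1-N(t)$ bypass arcs. Thus
\[
c^t\cdot t=1+\frac{1-N(t)}{\mu},\qquad c^t\cdot x^i=2-t_{e_i},
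\]
which gives (a). A nonbasic path uses a bypass or a link, which gives (b). Paths from $u_1$ to $v_\mu$ give (c).

\emph{One filler.} For a given $K$, add a single item $f$ with interval $[-M,(\mu-K-1)/\mu]$. Let the solutions be the pairs $x^i=\{e_i,f\}$ and all sets of $\mu-K$ main items. The three properties follow directly, and the nominal problem is solved by sorting.
\end{proof}

For $1\le K\le n-2$, the supremum of $\ZR(K)/\ZR$ over instances with $n$ items therefore lies between $2-\frac{K-1}{n-2}$ and $2-\frac{K-1}{n}$. In particular, it tends to $2$ if and only if $K=o(n)$.

\subsection{Adversary}
We now approximate a point $q\in\ch(\X)$ by an average of $K$ solutions. The idea is to treat $(K-1)q$ as a capacity for each item and to charge for exceeding it. Let $b:=(K-1)q$, let $h:=\lceil b\rceil$ coordinatewise, and define the convex function
\[
\Psi(a):=c^-\cdot a+\sum_e d_e\max\{a_e-h_e,0\}.
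\]

\begin{lma}\label{lem:psi}
If $a$ minimizes $\Psi$ over $K\cdot\ch(\X)$, then $\rho(x,a/K)\ge(1-1/K)\,\rho(x,q)$ for every $x\in\X$.
\end{lma}
\begin{proof}
The point $b+x$ belongs to $K\cdot\ch(\X)$. Its coordinate $e$ exceeds $h_e$ exactly when $e\in x$, so
\[
\Psi(b+x)=c^-\cdot b+c^+\cdot x+\ip{x}{b-h}.
\]
We also have $\Psi(a)\ge c^-\cdot a+\ip{x}{a-h}$. The inequality $\Psi(a)\le\Psi(b+x)$ now yields
\[
c^-\cdot a+\ip{x}{a}\le c^+\cdot x+c^-\cdot b+\ip{x}{b}.
\]
Subtracting both sides from $Kc^+\cdot x$ gives $K\rho(x,a/K)\ge(K-1)\rho(x,q)$.
\end{proof}

All breakpoints of $\Psi$ are integers. For the classical problems, this lets us take the minimizer to be a sum of $K$ solutions.

\begin{thm}\label{thm:classical}
For interval uncertainty, suppose that $\X$ is one of the following:
\begin{enumerate}
\item[(i)] the set of bases of a matroid;
\item[(ii)] $\{x\in\{0,1\}^n: Ax\le\beta\}$, with $A$ totally unimodular and $\beta$ integral;
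\item[(iii)] the set of source--sink paths, or of source--sink cuts, of a directed or undirected graph, with $c^-\ge0$.
\end{enumerate}
Then for every $K\ge1$,
\[
\ZA(K)\ge\Bigl(1-\frac1K\Bigr)\ZR ,
\]
and a uniform draw from a list of $K$ scenarios meets this bound. Given an optimal $q$, the list can be found in time polynomial in $K$ and the input size.
\end{thm}
\begin{proof}
Let $q$ be optimal. By Lemmas~\ref{lem:red} and~\ref{lem:psi}, it is enough to find a sum of $K$ solutions that minimizes $\Psi$ over $K\cdot\ch(\X)$.

In cases (i) and (ii) we use two standard facts. First, the intersection of $K\cdot\ch(\X)$ with a box with integral bounds is an integral polytope. Second, every integral point of $K\cdot\ch(\X)$ is a sum of $K$ solutions, which can be found in polynomial time. For matroids, these facts follow from the integrality of polymatroids and from matroid union \cite{schrijver}. For totally unimodular systems, they are the Hoffman--Kruskal theorem \cite{schrijver} and the decomposition theorem of Baum and Trotter \cite{bt78}. Find a minimizer $v$ of $\Psi$ by linear programming. Since $\Psi$ is affine on the box $\lfloor v\rfloor\le a\le\lceil v\rceil$, some vertex of the intersection with this box is also a minimizer. This vertex is integral, and we decompose it.

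In case (iii), $\Psi$ is nondecreasing. For paths, every point of $K\cdot\ch(\X)$ dominates $|f|$ for some flow $f$ of value $K$, where flows on undirected edges are signed. Minimize the convex function $\Psi(|f|)$ over these flows. The constraints are totally unimodular, so the same box argument gives an integral minimizer. It contains $K$ paths whose sum is at most $|f|$, and this sum minimizes $\Psi$.

For cuts, every point of $K\cdot\ch(\X)$ dominates the vector with entries $\max\{\pi_i-\pi_j,0\}$ on arcs $(i,j)$, or $|\pi_i-\pi_j|$ on undirected edges. Here $\pi$ is a vertex potential with values in $[0,K]$, equal to $K$ at the source and $0$ at the sink. Minimize $\Psi$ of this vector over all such potentials. Bounds on potential differences form a totally unimodular system, so there is again an integral minimizer. The cuts of its level sets $\{i:\pi_i\ge l\}$, for $l=1,\dots,K$, sum to the required vector.
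\end{proof}

The theorem covers selection, spanning trees, assignments, shortest paths, and minimum source--sink cuts. To see that it is tight, let the problem be to choose one of $n$ items, each with interval $[0,1]$. Then $\rho(x,q)=1-q_e$ for $x=\{e\}$, so $\ZR=1-1/n$, while $\ZA(K)\le1-1/K$ by Lemma~\ref{lem:red}. This instance falls under (i) and (ii). Parallel edges for paths, and edges in series for cuts, give the same function $F^*$ on $\mathcal{C}$, and hence the same values by \eqref{eq:jensen}.

\section{General Solution Sets}\label{sec:gen}
We keep interval uncertainty and now allow any $\X\subseteq\{0,1\}^n$. For $0<\eps<1$, let $\eta(n,\eps)$ be the least $K$ such that every instance with $n$ items satisfies $\ZR\le(1+\eps)\ZA(K)$. Define
\[
D(v\,\|\,u):=v\ln\frac vu+(1-v)\ln\frac{1-v}{1-u},\qquad
L(\eps):=\min_{0\le u\le1-\eps}D(u+\eps\,\|\,u).
\]
The function $L$ is the sharp form of Pinsker's inequality \cite{fht03}, and $L(\eps)=2\eps^2+O(\eps^4)$ as $\eps\to0$. It is positive and finite on $(0,1)$. Since $D$ is jointly convex, $L$ is convex and hence continuous there. We will show that $\eta(n,\eps)$ is asymptotic to $\ln n/L(\eps)$.

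We begin with a normalization. Replacing $x_e$ by $1-x_e$ and $c_e$ by $-c_e$ changes neither the regrets nor $d_e$. Do this for every item of a solution that is optimal for the midpoint costs. Then $0\in\X$, and $(c^++c^-)\cdot x\ge0$ for all $x\in\X$. Write $Z:=\ZR$, assume $Z>0$, and let $g(a):=-c^-\cdot a$. In this notation,
\begin{equation}\label{eq:norm}
\rho(x,q)=d(x)-g(x)+g(q)-\ip{x}{q},\qquad \rho(x,0)=c^+\cdot x\ge\tfrac12 d(x).
\end{equation}
For $x,t\in\X$ we get
\[
\rho(x,t)+\rho(x,0)=2c^+\cdot x+g(t)-\ip{x}{t}\ge g(t).
\]
By Lemma~\ref{lem:red}, it follows that $g(t)\le2\ZA(2)\le2Z$ for every $t\in\X$. Since $\max_tg(t)=\max_t\rho(0,t)\ge Z$, this also recovers the bound $Z\le2\ZA(2)$ of \cite{mjc}.

If $g(t)<0$, then $\rho(x,t)\le\rho(x,0)$ for all $x$, so the adversary may replace $t$ by $0$. We can therefore fix an optimal $q$ that is the mean of a distribution on solutions with
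\begin{equation}\label{eq:range}
0\le g(t)\le2Z .
\end{equation}
Let $\hat q$ be the average of $K_0$ independent draws from this distribution, and let $\xi:=\hat q-q$. By \eqref{eq:norm},
\begin{equation}\label{eq:sample}
\rho(x,\hat q)\ge Z+g(\xi)-\ip{x}{\xi}\qquad\text{for all }x\in\X .
\end{equation}

This already gives a logarithmic bound. If $K_0>\ln(n+1)/(2\eps^2)$, Hoeffding's inequality \cite{hoeffding} shows that, with positive probability, $g(\xi)\ge-2\eps Z$ and $\xi_e\le\eps$ for all $e$. The last term of \eqref{eq:sample} then costs at most $\eps\,d(x)$. This can be far larger than $Z$, but it is at most $2\eps\rho(x,0)$. Mixing $\hat q$ and $0$ in proportion $1:2\eps$ therefore gives
\[
\ZA(K_0+1)\ge\frac{1-2\eps}{1+2\eps}\,\ZR .
\]
To obtain the exact constant, we need a point that pays for the sampling error more efficiently than $0$ does. The next lemma supplies one with small support.

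\begin{lma}\label{lem:anchor}
For every integer $J\ge1$, there is an average $r$ of $J$ solutions such that $d(r)\le4JZ$ and
\[
\rho(x,r)\ge\|x-r\|^2-\frac{d(x)+Z}{J}\qquad\text{for all }x\in\X .
\]
Given $Z$, it can be found by solving $O(J^3)$ nominal problems.
\end{lma}
\begin{proof}
For $r=(t^1+\dots+t^J)/J$, define the potential
\[
\phi(r):=g(r)-\frac12\|r\|^2-\frac{d(r)}{2J}.
\]
Start with all $t^j=0$. As long as replacing some $t^j$ by a solution $x$ raises $\phi$ by more than $Z/J^2$, make such a replacement. The potential starts at $0$ and never exceeds $2Z$, so there are at most $2J^2$ steps. At the end $\phi(r)\ge0$, which gives $d(r)\le2Jg(r)\le4JZ$.

Replacing $t^j$ by $x$ changes $\phi$ by $1/J$ times
\[
g(x)-g(t^j)-\ip{r}{x-t^j}-\frac{d(x)-d(t^j)}{2J}-\frac{\|x-t^j\|^2}{2J}.
\]
This is affine in $x$ on $\{0,1\}^n$, so the best replacement for each $j$ is found by one nominal problem. At termination the expression is at most $Z/J$ for all $j$ and $x$. Using $\|x-t^j\|^2\le d(x)+d(t^j)$ and averaging over $j$, we obtain
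\[
g(r)-g(x)\ge\|r\|^2-\ip{r}{x}-\frac{d(x)+Z}{J}.
\]
Substitute this into \eqref{eq:norm} and use $d(x)=\|x\|^2$.
\end{proof}

\begin{lma}\label{lem:upper}
Let $0<\eps<1$, let $K_0\ge\ln(2n)/L(\eps)$ be an integer, and let $J\ge1$ be an integer. Every instance with $n$ items satisfies
\[
\ZA(K_0+J+1)\ge\frac{1-1/J-20J/\sqrt{K_0}}{1+\eps+2/J}\,\ZR .
\]
\end{lma}
\begin{proof}
Take $r$ from Lemma~\ref{lem:anchor}, and then sample $\hat q$. By the relative entropy form of Hoeffding's bound \cite[Theorem 1]{hoeffding}, each event $\xi_e>\eps$ has probability at most $\exp(-K_0L(\eps))\le1/(2n)$. Next, let
\[
Y:=|g(\xi)|+2\sum_e d_er_e|\xi_e| .
\]
The variable $g(\xi)$ has mean zero and, by \eqref{eq:range}, standard deviation at most $Z/\sqrt{K_0}$. Each $\xi_e$ has mean zero and standard deviation at most $1/(2\sqrt{K_0})$. So the expectation of $Y$ is at most $(Z+d(r))/\sqrt{K_0}\le5JZ/\sqrt{K_0}$. By Markov's inequality and a union bound, with probability at least $1/4$ we have both
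\begin{equation}\label{eq:good}
\max_e\xi_e\le\eps\qquad\text{and}\qquad Y\le20JZ/\sqrt{K_0}.
\end{equation}

Fix such a sample and any $x\in\X$. We have $x_e=(x_e-r_e)^2+r_e(2x_e-r_e)$ and $|2x_e-r_e|\le2$, so
\[
\ip{x}{\xi}\le\eps\|x-r\|^2+2\sum_ed_er_e|\xi_e| .
\]
Together with \eqref{eq:sample}, Lemma~\ref{lem:anchor}, and \eqref{eq:norm}, this gives
\begin{align*}
\rho(x,\hat q)&\ge Z-Y-\eps\|x-r\|^2,\\
\eps\,\rho(x,r)&\ge\eps\|x-r\|^2-(d(x)+Z)/J,\\
(2/J)\,\rho(x,0)&\ge d(x)/J .
\end{align*}
The right sides sum to $Z-Y-Z/J$. Mix $\hat q$, $r$, and $0$ in proportion $1:\eps:2/J$, and apply Lemma~\ref{lem:red}.
\end{proof}

For the lower bound, we construct many large solutions, each missing most of the items that the player could choose. Any few of them nevertheless cover the same small set of items unusually well.

\begin{lma}\label{lem:lower}
Let $0<\eps<1$ and $0<\kappa<1/L(\eps)$. For all sufficiently large $n$, there is an instance with $n$ items and $O(n)$ solutions in which $\ZR>(1+\eps)\ZA(K)$ for $K=\lfloor\kappa\ln n\rfloor$.
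\end{lma}
\begin{proof}
By continuity, choose $\eps'\in(\eps,1)$ with $\kappa L(\eps')<1$. Choose $u\in(0,1)$ and $v=u+\eps'\le1$ with $D(v\,\|\,u)=L(\eps')$. Fix a small $\delta>0$ with $1+\eps'-\delta>(1+\eps)(1+\delta)$.

Let $B:=\lceil\ln^2n\rceil$ and $\ell:=\lceil vK\rceil$. Form sets $T_1,\dots,T_B\subseteq\{1,\dots,n-1\}$ by placing each element in each set independently with probability $u$. For $I\subseteq\{1,\dots,B\}$ with $|I|=K$, let $U_I$ be the set of elements that lie in exactly $\ell$ of the sets $T_j$ with $j\in I$. We claim that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Every element lies in at most $(u+\delta)B$ of the sets.
\item[(b)] $|T_j\setminus T_{j'}|\ge3$ whenever $j\ne j'$.
\item[(c)] For every $I$, the set $U_I$ is nonempty and $|U_I\cap T_j|\ge(v-\delta)|U_I|$ for all $j\in I$.
\end{enumerate}
Property (a) fails with probability at most $n\exp(-2\delta^2B)$, and (b) fails with probability $\exp(-\Omega(n))$. For (c), the standard estimate for binomial probabilities \cite[Theorem 11.1.4]{ct} shows that $|U_I|$ is binomial with mean
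\[
\Lambda=(n-1)\binom K\ell u^\ell(1-u)^{K-\ell}\ge\frac{n-1}{K+1}\exp\bigl(-K\,D(\ell/K\,\|\,u)\bigr)=n^{1-\kappa L(\eps')-o(1)} .
\]
By symmetry, $|U_I\cap T_j|$ is binomial with mean $\Lambda\ell/K\ge v\Lambda$. Each of these variables is within a factor $1\pm\delta/2$ of its mean, except with probability $\exp(-n^{\Omega(1)})$. There are at most $B^K=\exp(O(\ln n\ln\ln n))$ sets $I$, so a union bound proves (c).

Fix sets with these properties. Give items $1,\dots,n-1$ the interval $[0,1]$, and give item $n$ the fixed cost $v$. The solutions are the pairs $x^i=\{i,n\}$ for $i<n$, together with $T_1,\dots,T_B$. Then
\[
\rho(x^i,x^{i'})\le1,\qquad \rho(x^i,T_j)=v+\mathbf{1}[i\notin T_j],\qquad \rho(T_j,T_{j'})=|T_j\setminus T_{j'}| .
\]
Let $\bar q$ be the average of all the $T_j$. By (a), $\rho(x^i,\bar q)\ge1+\eps'-\delta$. By (b), $\rho(T_j,\bar q)\ge3(1-1/B)\ge2$. Hence $\ZR\ge1+\eps'-\delta$.

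Now let $q'$ be a convex combination of at most $K$ solutions. Choose $I$ of size $K$ containing the indices of all sets $T_j$ used by $q'$, and draw $i$ uniformly from $U_I$. By (c), the expectation of $\rho(x^i,t)$ is at most $1+\delta$ for every solution $t$ used by $q'$. Some $i$ therefore has $\rho(x^i,q')\le1+\delta$. Lemma~\ref{lem:red} gives $\ZA(K)\le1+\delta$, and the choice of $\delta$ completes the proof.
\end{proof}

\begin{thm}\label{thm:log}
For interval uncertainty and every fixed $0<\eps<1$, as $n\to\infty$,
\[
\eta(n,\eps)=(1+o(1))\,\frac{\ln n}{L(\eps)} .
\]
The lower bound holds for polynomial solvable nominal problems. For such problems, a strategy meeting the upper bound can be found in expected polynomial time.
\end{thm}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}, whose solutions are listed explicitly. For the upper bound, fix $0<\eps'<\eps$. Apply Lemma~\ref{lem:upper} with $\eps'$, with $K_0=\lceil\ln(2n)/L(\eps')\rceil$, and with $J=\lceil K_0^{1/4}\rceil$. The fraction in that lemma tends to $1/(1+\eps')$, and the support has size at most $(1+o(1))K_0$. Thus $\limsup\eta(n,\eps)/\ln n\le1/L(\eps')$, and we let $\eps'$ tend to $\eps$.

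For the algorithm, compute $Z$ and an optimal $q$ by \cite{mjc}, compute $r$ by Lemma~\ref{lem:anchor}, and sample until \eqref{eq:good} holds. The expected number of trials is at most four.
\end{proof}

\begin{coro}
If $2\le K=o(\log n)$, then the supremum of $\ZR/\ZA(K)$ over instances with $n$ items and $\ZR>0$ tends to $2$.
\end{coro}
\begin{proof}
The ratio is at most $2$ because $\ZR\le2\ZA(2)$. For each fixed $\eps<1$, the theorem gives $K<\eta(n,\eps)$ once $n$ is large.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined the worst-case cost of limited support for both sides of the randomized minmax regret game. Under interval uncertainty, the optimizing player improves on the factor $2$ only in proportion to the number of solutions used. The adversary approaches the value of the game at rate $1/K$ in the classical problems, and needs logarithmically many scenarios in general. Under discrete scenario uncertainty the positions are reversed: the player loses a factor $k/K$, while the adversary may need every scenario.

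These bounds apply to any method that builds strategies one element at a time, such as the double oracle algorithm of \cite{gs17}. Even for selection, such a method can need a linear number of solutions before its strategy is within $2-\eps$ of optimal. For the classical problems, on the other hand, ten well-chosen scenarios always certify ninety percent of $\ZR$.

Two questions remain. Theorem~\ref{thm:classical} uses integer decomposition, which can fail for perfect matchings in general graphs, and we do not know whether a number of scenarios independent of $n$ suffices there. Also, our algorithm for that theorem starts from an optimal strategy. It would be useful to find the $K$ scenarios without first solving the whole game.

\end{document}
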